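# Clustering Time-varying Graphs from Shuffled Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-varying graphs whose clusters show only in how pairwise labels change between snapshots, and we ask what remains when the order of the snapshots is lost. Suppose there are $n$ nodes and $T=n^\tau$ Markov snapshots with $\tau>1$, and that consecutive snapshots share $\kappa\log n$ nats of information. We prove that recovery jumps from no better than chance to exact at $\kappa=(\sqrt{2\tau-1}-\sqrt{\tau-1})^2$ when $\tau\le 3/2$, and at $\kappa=1/2$ for all larger $\tau$. Thus the clusters can be recovered exactly when the order cannot, and snapshots beyond $n^{3/2}$ do not move the threshold. The converse rests on a new divergence bound for shuffled Markov chains. We also give a polynomial-time algorithm, exhibit a low-degree computational gap with two clusters, and show that shuffling $o(n)$ snapshots does not change the exact recovery threshold.

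**Keywords:** graph clustering, time-varying graphs, shuffled data, information divergence, sharp threshold

## 1. Introduction

A time-varying graph is usually given as a sequence of snapshots, each recording a label for every pair of nodes. Lim, Chen and Xu (2017) model the labels of each pair as a Markov chain, with one transition kernel inside clusters and another across clusters. They convert each label sequence into a weight and solve a convex program.

Their Section 4.4 singles out the case where the two chains have the same stationary distribution. Each snapshot is then pure noise. They remark that the information about the clusters is lost if the order of the snapshots is disregarded, for instance by averaging.

In this paper we ask how much is really lost. Averaging erases the order of each pair's labels separately. Losing the timestamps erases one order, common to all pairs. Two snapshots can therefore be compared on all pairs at once, which gives some evidence on whether they were consecutive.

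We determine the sharp threshold for this problem. Let $I$ be the mutual information between consecutive snapshots. Then $T$ shuffled snapshots act like

$$T_{\rm eff}=\min_{0\le\alpha\le1}T^{1-\alpha}\exp\big(\alpha(1+\alpha)I\big)$$

ordered ones, and recovery becomes possible when $T_{\rm eff}$ passes $n^{1+o(1)}$. At this threshold the order is unrecoverable, and the signal-to-noise ratio is smaller than what averaging requires by a factor of order $n/\log n$.

### 1.1 Related Work

For ordered snapshots, Avrachenkov, Dreveton and Leskelä (2020, Theorem 3.2) give the sharp condition. With a fixed number $r$ of clusters, exact recovery becomes possible when the Rényi divergence of order $1/2$ between the two laws of a label sequence passes $r\log n/n$. Methods for learning dynamics from unordered data have been proposed by Rabbat et al. (2008) and Huang and Schneider (2009), among others. We know of no earlier recovery threshold for clustering from shuffled Markov snapshots.

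Closest to our converse is the *broken sample* problem, in which one tests whether two samples are correlated through a hidden matching. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) show, by a second moment calculation over permutation cycles, that the available information can stay bounded as the sample grows. Han and Niles-Weed (2024) prove bounds of this kind for permuted independent observations. Saturation is therefore a known effect of shuffling. Our bound treats a dependent trajectory, and it also covers the range before saturation, where the untruncated second moment bound is not sharp.

Our truncation by a fractional moment is in the style of Hayashi (2006). The two-piece threshold resembles the sparse detection boundary (see Donoho and Jin, 2004). Thresholding pairwise correlations, the first step of our algorithm, is a known test for broken samples (see Jiao et al., 2025, Section 2). For computational evidence we use the low-degree method (Hopkins, 2018; Kunisky et al., 2019).

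## 2. Problem Setup and Algorithms

Fix $r\ge2$. The nodes have independent uniform memberships $\sigma_i\in[r]$, and the cluster matrix is $Y^*_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}$. The letter $e$ denotes a pair of distinct nodes.

Let $\pi$ be a positive distribution on a finite label set $\mathcal L$. For functions on $\mathcal L^2$, inner products and norms are those of $L^2(\pi\otimes\pi)$. Call $\psi$ *centered* if it is symmetric and $\sum_{l'}\pi(l')\psi(l,l')=0$ for all $l$. Fix centered functions $f\ne g$ and define

$$\mu(l'|l)=\pi(l')\big(1+\epsilon f(l,l')\big),\qquad \nu(l'|l)=\pi(l')\big(1+\epsilon g(l,l')\big).$$

This covers any two reversible chains with stationary law $\pi$ that are resampled from $\pi$ with probability $1-\epsilon$ at each step.

Given $\sigma$, the sequences $(L_e^{(t)})_{t\le T}$ are independent stationary chains, with kernel $\mu$ if $Y_e^*=1$ and $\nu$ otherwise. Write $h_e=f$ or $h_e=g$ accordingly. We observe the snapshots $X_t=(L_e^{(t)})_e$ **in a uniformly random order**. The model parameters are known.

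Put $\phi=f-g$ and $\bar h=\frac1rf+\frac{r-1}rg$, and define

$$I=\frac{n^2\epsilon^2}{4}\Big(\frac1r\|f\|^2+\frac{r-1}r\|g\|^2\Big),\qquad \bar I=\frac{n^2\epsilon^2}4\|\bar h\|^2.$$

To first order, $I$ is the mutual information between $X_t$ and $X_{t+1}$ given $\sigma$. Our main scaling is

$$\frac{I}{\log n}\to\kappa\in[0,\infty),\qquad \frac{\bar I}{\log n}\to\bar\kappa,\qquad \frac{\log T}{\log n}\to\tau\in(1,\infty].\tag{1}$$

The threshold will be

$$\kappa^*(\tau)=\begin{cases}(\sqrt{2\tau-1}-\sqrt{\tau-1})^2,&1<\tau\le3/2,\\ 1/2,&3/2\le\tau\le\infty.\end{cases}$$

Note that $1/2\le\kappa^*(\tau)<1$.

Our algorithm ends with the convex program of Lim et al. (2017):

$$\max_Y\ \sum_{i,j}W_{ij}Y_{ij}\quad\text{s.t.}\quad Y\succeq0,\quad 0\le Y_{ij}\le1.\tag{2}$$

The new ingredient is the choice of weights. We replace the unknown time axis by a graph $G$ on the snapshots. For a nonempty edge set $G$ and a centered $\psi$, let

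$$U_e(G,\psi)=|G|^{-1/2}\sum_{\{s,t\}\in G}\psi\big(L_e^{(s)},L_e^{(t)}\big),\qquad U_e(G)=U_e(G,\phi).$$

The *template* $h'$ of a membership assignment has $h'_e=f$ on its in-cluster pairs and $h'_e=g$ elsewhere.

The algorithm has a *search* version, for which $\kappa_0=\kappa$, and a *fast* version, for which $\kappa_0=\bar\kappa$. Assuming $\kappa_0>\kappa^*(\tau)$, fix

$$\kappa_1\in\big(\kappa^*(\tau),\min\{\kappa_0,1\}\big),\qquad \gamma=\sqrt{\kappa_1/\kappa_0},\qquad \alpha_1=\min\Big\{1,\frac{\tau-\kappa_1}{2\kappa_1}\Big\}.$$

**Algorithm 1.** Divide the nodes evenly into a fixed number $q>3/(1-\gamma)$ of groups. For every two groups, let $V_3$ be their union, $V_2$ a third group, and $V_1$ a set of $\lfloor\gamma n\rfloor$ other nodes. Write $\mathrm{av}$ for the average over pairs in $V_2$, and estimate $Y^*$ on $V_3$ as follows.

1. *Link snapshots.* For a template $h'$ on $V_1$, form
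$$G_{h'}=\Big\{\{s,t\}:\ \epsilon\sum_{e\subset V_1}h'_e\big(L_e^{(s)},L_e^{(t)}\big)\ge2(1+\alpha_1)\kappa_1\log n\Big\}.$$
The search version uses the templates of all assignments $V_1\to[r]$. The fast version uses only $h'_e\equiv\bar h$. Discard empty graphs.

2. *Validate.* In the search version, let
$$S(G,Y)=\frac{r^2}{r-1}\,\mathrm{av}\big[(U_e(G)-\mathrm{av}\,U(G))\,Y_e\big].$$
Maximize $|S|$ over the graphs from Step 1 and the cluster matrices $Y$ of assignments $V_2\to[r]$. Call the maximizer $(\hat G,\hat Y)$ and set $\hat\Delta=S(\hat G,\hat Y)$. In the fast version, $\hat G$ is the only graph and $\hat\Delta=\|\phi\|^2\|\bar h\|^{-2}\,\mathrm{av}\,U(\hat G,\bar h)$.

3. *Cluster.* Solve (2) on $V_3$ with $W_{ii}=\sqrt n$ and
$$W_e=\frac{U_e(\hat G)-\mathrm{av}\,U(\hat G)}{\hat\Delta}+\frac1r-\frac12,\quad\text{clipped to }[-\sqrt n,\sqrt n].$$

## 3. Theoretical Results

The *accuracy* of an estimator of $\sigma$ is the fraction of nodes it classifies correctly, maximized over renamings of the clusters. We write "w.h.p." for "with probability tending to one".

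**Theorem 1 (Main).** *Assume (1).*

*(a) If $\kappa>\kappa^*(\tau)$, the search version of Algorithm 1 returns $Y^*$ w.h.p.*

*(b) If $\kappa<\kappa^*(\tau)$, then for every $\delta>0$, every estimator has accuracy at most $1/r+\delta$ w.h.p.*

The proofs of this theorem and the next two are in Section 5. There is no interval of $\kappa$ in which only partial recovery is possible. Since $\tau=\infty$ is allowed, no number of snapshots suffices when $\kappa<1/2$.

### 3.1 The Effective Number of Snapshots

Part (b) follows from a non-asymptotic bound. Fix $\sigma$ and a set $\mathcal E$ of $N\ge1$ pairs. Let $\mathsf P_\sigma$ be the law of the shuffled snapshots restricted to $\mathcal E$. Let $\mathsf Q$ be the law under which all labels are independent with distribution $\pi$. Put $I_{\mathcal E}=\frac{\epsilon^2}2\sum_{e\in\mathcal E}\|h_e\|^2$.

**Theorem 2 (Divergence).** *There are $c,C>0$, depending only on $\pi,f,g$, such that if $N\epsilon^3\le c$, then for all $T\ge2$ and $\alpha\in(0,1]$,*

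$$D(\mathsf P_\sigma\|\mathsf Q)\le C\Big(\frac1\alpha T^{1-\alpha}\exp\big(\alpha(1+\alpha)I_{\mathcal E}\big)-1+N\epsilon^3\Big).$$

Under (1), the best exponent in this bound is

$$\zeta(\kappa,\tau)=\min_{0\le\alpha\le1}\big[(1-\alpha)\tau+\alpha(1+\alpha)\kappa\big],$$

with $0\cdot\infty=0$. For $\kappa<\tau$ the minimizer is $\alpha=\min\{1,(\tau-\kappa)/(2\kappa)\}>0$, and

$$\tau\ge(1+2\alpha)\kappa,\qquad \zeta(\kappa,\tau)=(1+2\alpha-\alpha^2)\kappa.\tag{3}$$

Explicitly, $\zeta=2\kappa$ if $3\kappa\le\tau$, and $\zeta=\tau-(\tau-\kappa)^2/(4\kappa)$ if $\kappa<\tau\le3\kappa$. Hence $\zeta$ increases strictly in $\kappa\in[0,\tau)$ and equals $1$ at $\kappa^*(\tau)$.

### 3.2 Computation

**Theorem 3 (Polynomial Time).** *Assume (1) and $\bar\kappa>\kappa^*(\tau)$. The fast version of Algorithm 1, which runs in time polynomial in $n$ and $T$, returns $Y^*$ w.h.p.*

The loss relative to Theorem 1 is the factor

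$$\frac{\kappa}{\bar\kappa}=1+\frac{r-1}{r^2}\,\frac{\|f-g\|^2}{\|\bar h\|^2}.$$

When $\bar h=0$ the fast version gives nothing. The next result, proved in Appendix A, is evidence of a real obstruction in that case.

**Theorem 4 (Low Degree).** *Let $r=2$, let $\pi$ be uniform on $\{\pm1\}$, and let $f(l,l')=ll'=-g(l,l')$. Suppose $I=O(\log n)$ and $d=o(n/\log n)$, with $T\ge2$ arbitrary. Uniformly over polynomials $P$ of degree at most $d$ in the observed labels,*

$$|\mathbb E P-\mathbb E_{\mathsf Q}P|\le o(1)\sqrt{\mathrm{Var}_{\mathsf Q}P}.$$

Such polynomials thus fail to separate the model from noise even where Theorem 1 gives exact recovery.

### 3.3 Few Snapshots

**Theorem 5 (Few Snapshots).** *Suppose $2\le T=o(n)$, $\epsilon\to0$ and $nT\epsilon^2=\Omega(\log n)$. Then the order can be recovered up to reversal w.h.p., without knowledge of $\sigma$.*

The proof is in Appendix B. The Rényi divergence between the two laws of a label sequence is of order $T\epsilon^2$, so the last hypothesis holds whenever the ordered problem is above its threshold. Hence shuffling does not move the exact recovery threshold when $T=o(n)$. Under (1), by contrast, it raises the required $\epsilon^2$ by a factor of order $T/n$.

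## 4. Consequences and Applications

### 4.1 Clustering without Ordering

**Corollary 6.** *Assume (1) with $\kappa^*(\tau)<\kappa<\tau$. The clusters can be recovered exactly w.h.p., but every estimator of the order up to reversal fails w.h.p., even if it knows $\sigma$.*

**Proof.** Given $\sigma$, the log-likelihood ratio of the ordered data against $\mathsf Q$ is a sum of $T-1$ terms. For typical $\sigma$, each has mean $(\kappa+o(1))\log n$ and variance $O(\log n)$, so the sum is $(\kappa+o(1))T\log n$ w.h.p. Under $\mathsf Q$ a guess of the order succeeds with probability $2/T!$. By a change of measure, the actual success probability is at most $o(1)+2n^{(\kappa+o(1))T}/T!=o(1)$. ∎

### 4.2 Averaged Snapshots

**Corollary 7.** *If $n\epsilon^2\to0$, then for any $T$, an estimator that uses only the label counts of each pair has accuracy $1/r+o(1)$ in probability.*

**Proof.** Given $\sigma$, the counts are independent across pairs. By Theorem 2 with $N=\alpha=1$, each pair contributes $O(\epsilon^2)$ to the divergence from $\mathsf Q$. The total is $o(n)$, and the argument of Section 5.4 applies. ∎

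### 4.3 A Flipping Model

In the experiment of Lim et al. (2017, Section 6.5), in-cluster pairs flip with probability $1/2+\epsilon$ and cross-cluster pairs with probability $1/2$. Here $I=n^2\epsilon^2/r$ and $\bar I=n^2\epsilon^2/r^2$. For $T\ge n^{3/2}$ we obtain the following.

| Data and method | Condition on $\epsilon^2$ |
|---|---|
| Averaged snapshots | order $1/n$ is necessary |
| Shuffled, polynomial time | above $r^2\log n/(2n^2)$ suffices |
| Shuffled, any method | sharp threshold at $r\log n/(2n^2)$ |

## 5. Proof of Theorems 1–3

### 5.1 Notations

Algorithm 1 does not use the order in which the snapshots arrive, so we index them by their true times. Let $H_0$ be the path $1,2,\dots,T$. Constants $c,C$ may change from line to line and never depend on $n$ or $T$.

The $k$-step kernel of pair $e$ has the form $\pi(l')(1+\epsilon^kh_e^{(k)}(l,l'))$ with $|h_e^{(k)}|\le C^k$. Hence, for centered $\psi$ and $s\neq t$,

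$$\mathbb E\,\psi\big(L_e^{(t)},L_e^{(t+1)}\big)=\epsilon\langle\psi,h_e\rangle,\qquad \big|\mathbb E\,\psi\big(L_e^{(s)},L_e^{(t)}\big)\big|\le\|\psi\|_\infty(C\epsilon)^{|s-t|}.\tag{4}$$

Let $H$ be a uniformly random Hamilton path on $[T]$. Edges of $H\cap H_0$ are called *shared*, and $M$ is their number. Define

$$\Psi_\eta=\sum_F\eta^{|F|},$$

where $F$ ranges over connected subsets of $H\cup H_0$ that have at least three edges and contain a shared edge or a cycle.

### 5.2 Preliminary Lemmas

The first lemma controls the overlap of the two paths, uniformly in $T$.

**Lemma 8.** *There are absolute constants $c,C$ such that for $a\ge1$, $N\ge1$ and $N\eta^3\le c$,*

$$\log\mathbb E\big[a^M\exp(N\Psi_\eta)\big]\le6\big(a\exp(CN\eta^3)-1\big)+CN\eta^3.$$

**Proof.** The graph $H\cup H_0$ has maximum degree at most four, so a given edge lies in at most $36^k$ connected sets of $k$ edges. Sets containing a shared edge therefore contribute at most $C\eta^3M$ to $\Psi_\eta$.

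List the cycles of $H\triangle H_0$ by increasing length, and keep each one that is edge-disjoint from those already kept. Every remaining set $F$ in $\Psi_\eta$ contains an edge of a kept cycle $O$ with $|O|\le|F|$. These sets contribute at most $\sum_{O\text{ kept}}(C\eta)^{|O|}$. Thus

$$a^M\exp(N\Psi_\eta)\le(1+a_2)^M\prod_{O\text{ kept}}(1+a_{|O|}),$$

where $a_2=a\exp(CN\eta^3)-1$ and $a_k=2N(C\eta)^k$ for $k\ge3$.

Expand the right side. Each term specifies some edges of $H_0$ and some edge-disjoint cycles. It occurs only if $H$ contains the specified edges of $H_0$ and all edges of the cycles outside $H_0$. These edges are distinct. The probability that $H$ contains $j$ given edges is at most $2^j(T-j)!/T!\le(6/T)^j$. So the expectation is at most

$$\Big(1+\frac{6a_2}T\Big)^{T-1}\prod_O\Big(1+a_{|O|}(6/T)^{|O\setminus H_0|}\Big),$$

where $O$ now ranges over all cycles of the complete graph on $[T]$.

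Traverse a $k$-cycle so that its last edge is outside $H_0$. There are $T$ starting points, each of the first $k-1$ steps has total weight at most $2+T(6/T)=8$, and the last step has weight $6/T$. Hence $\sum_{|O|=k}(6/T)^{|O\setminus H_0|}\le8^k$. The logarithm of the expectation is at most $6a_2+\sum_{k\ge3}8^ka_k$, as required. ∎

The second lemma shows that the weights concentrate for any choice of $G$.

**Lemma 9.** *Fix $\sigma$ and let $\epsilon\le c$. For every fixed nonempty $G$, centered $\psi$ and $p\ge2$,*

$$\|U_e(G,\psi)-\mathbb EU_e(G,\psi)\|_p\le Cp\,\|\psi\|_\infty.$$

**Proof.** Assume $\|\psi\|_\infty=1$. We use the inequality $\|\sum_tD_t\|_p^2\le(p-1)\sum_t\|D_t\|_p^2$ for martingale differences (Rio, 2009).

Let $\xi_t\in\mathbb R^{\mathcal L}$ be the indicator vector of $L_e^{(t)}$ minus $\pi$. Then $\mathbb E[\xi_t\mid\text{past}]=A\xi_{t-1}$, where $A_{l'l}=\epsilon\pi(l')h_e(l,l')$ has operator norm at most $1/2$. The vectors $d_1=\xi_1$ and $d_t=\xi_t-A\xi_{t-1}$ are bounded martingale differences, and the linear map $d\mapsto\xi$ has norm at most $2$. Since $\psi(L_e^{(s)},L_e^{(t)})=\xi_s^\top\psi\,\xi_t$, we can write

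$$U_e(G,\psi)=\sum_{s,t}d_s^\top B_{st}d_t$$

with $B$ deterministic and symmetric, and $\|B\|_F\le C$.

The off-diagonal part is $2\sum_t(\sum_{s<t}d_s^\top B_{st})d_t$. Applying the martingale inequality to the outer sum, and then to each coordinate of the inner sum, bounds its $L^p$ norm by $Cp$.

For $Q_t=d_t^\top B_{tt}d_t$, the Markov property gives

$$Q_t-\mathbb EQ_t=\big(Q_t-\mathbb E[Q_t\mid\text{past}]\big)+v_t^\top\xi_{t-1},$$

where $v_t$ is deterministic, $|v_t|\le C\|B_{tt}\|_F$, and $\xi_0=0$. The first terms are martingale differences bounded by $C\|B_{tt}\|_F$. The second terms sum to a linear form in $d$ whose coefficient vector has norm at most $C$. Both sums have $L^p$ norm at most $C\sqrt p$. ∎

By Bernstein's inequality for independent subexponential variables, it follows that for uniformly bounded centered functions $\psi_e$,

$$\mathbb P\Big(\Big|\sum_e\big(U_e(G,\psi_e)-\mathbb EU_e(G,\psi_e)\big)\Big|>C(n\sqrt x+x)\Big)\le2\exp(-x).\tag{5}$$

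The last lemma shows that a suitable template links enough consecutive snapshots.

**Lemma 10.** *Assume (1) and fix $\sigma$. Let $h'$ be a template with values in $\{f,g,\bar h\}$ such that*

$$\epsilon^2\sum_{e\subset V_1}\|h'_e\|^2\quad\text{and}\quad\epsilon^2\sum_{e\subset V_1}\langle h'_e,h_e\rangle\quad\text{both equal }(2\kappa_1+o(1))\log n.\tag{6}$$

*Put $G=G_{h'}$, $m=|G\cap H_0|$ and $\beta=\epsilon m/\sqrt{|G|}$. Then w.h.p. $\beta\ge n^{-1/2+c}$, and for each fixed centered $\psi$ and all $e\not\subset V_1$,*

$$\mathbb E[U_e(G,\psi)\mid G]=\beta\big(\langle\psi,h_e\rangle+o(1)\big).$$

**Proof.** Let $Z_{st}$ be the score in Step 1. It is a sum of $O(n^2)$ independent terms of size $O(\epsilon)$, and $n^2\epsilon^3\to0$. By (4), (6) and Taylor expansion, for each fixed real $\lambda$ and uniformly in $s\neq t$,

$$\frac{\log\mathbb E\exp(\lambda Z_{st})}{\log n}=\kappa_1\lambda^2+2\kappa_1\lambda\,\mathbf 1\{|s-t|=1\}+o(1).$$

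By the Gärtner–Ellis theorem, a consecutive pair belongs to $G$ with probability $p_1=n^{-\alpha_1^2\kappa_1+o(1)}$. By Chernoff's bound, any other pair belongs to $G$ with probability at most $p_0=n^{-(1+\alpha_1)^2\kappa_1+o(1)}$.

The snapshot chain is a product of reversible chains, so its nontrivial eigenvalues have modulus at most $C\epsilon$. For $t'>t$, the indicators of $\{t,t+1\}\in G$ and $\{t',t'+1\}\in G$ therefore have covariance at most $(C\epsilon)^{t'-t-1}p_1$. Thus $\mathrm{Var}\,m\le CTp_1$. Since $Tp_1\to\infty$, we get $m=(1+o(1))Tp_1$ w.h.p.

Markov's inequality gives $|G|\le(Tp_1+T^2p_0)\log n$ w.h.p. Using (3),

$$\frac{m^2}{|G|}\ge n^{-o(1)}\min\Big\{Tp_1,\frac{p_1^2}{p_0}\Big\}\ge n^{\zeta(\kappa_1,\tau)-o(1)}.$$

The bound on $\beta$ follows because $\zeta(\kappa_1,\tau)>1$ and $\epsilon=n^{-1+o(1)}$.

Finally, $\sum_{\{s,t\}\in G\setminus H_0}(C\epsilon)^{|s-t|}$ has mean $O(\epsilon^2Tp_0)$, so it is $o(\epsilon m)$ w.h.p. The formula for the conditional mean now follows from (4). ∎

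### 5.3 Proof of Theorem 2

Let $\Gamma_{st}=\prod_{e\in\mathcal E}\big(1+\epsilon h_e(L_e^{(s)},L_e^{(t)})\big)$. With respect to $\mathsf Q$, the ordered data have density $\prod_{H_0}\Gamma_{st}$ and the shuffled data have density $\mathbb E_H\prod_H\Gamma_{st}$. The latter is symmetric in the snapshots, so

$$D(\mathsf P_\sigma\|\mathsf Q)=\mathbb E\log\mathbb E_H\prod_H\Gamma_{st},$$

where the outer expectation is over the ordered data.

On each shared edge use $\Gamma\le T^{1-\alpha}\Gamma^\alpha\max\{1,\Gamma/T\}^{1-\alpha}$. Extend the product of the last factors to all of $H_0$, so that it no longer depends on $H$. Jensen's inequality then gives

$$D(\mathsf P_\sigma\|\mathsf Q)\le(1-\alpha)T\,\mathbb E\log_+\frac{\Gamma_{12}}T+\log\mathbb E_H\mathbb E_{\mathsf Q}\Big[\prod_{H\triangle H_0}\Gamma_{st}\prod_{H\cap H_0}T^{1-\alpha}\Gamma_{st}^{1+\alpha}\Big].\tag{7}$$

Set

$$c_e=\mathbb E_{\pi\otimes\pi}(1+\epsilon h_e)^{1+\alpha}=1+\tfrac12\alpha(1+\alpha)\epsilon^2\|h_e\|^2+O(\epsilon^3),\qquad R=T^{1-\alpha}\prod_ec_e\ge1.$$

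Since $\log_+u\le u^\alpha/\alpha$, the first term of (7) is at most $(1/\alpha-1)R$.

The expectation under $\mathsf Q$ in (7) factorizes over node pairs. It equals $R^M\prod_ez_e$, where

$$z_e=\mathbb E\prod_{\{s,t\}\in H\cup H_0}\big(1+\psi_{st}(l_s,l_t)\big)$$

and the $l_t$ are independent with law $\pi$. Here $\psi_{st}=\epsilon h_e$ on unshared edges and $\psi_{st}=(1+\epsilon h_e)^{1+\alpha}/c_e-1$ on shared edges. Each $\psi_{st}$ has mean zero and is bounded by $\eta=C\epsilon$. Its average over one argument is zero on unshared edges and $O(\epsilon^2)$ on shared edges.

Expand $z_e=\sum_Fw(F)$ over edge sets, where $w(F)=\mathbb E\prod_F\psi_{st}$. The weight $w$ factorizes over components, so

$$z_e\le\exp\Big(\sum_{F\ne\emptyset\text{ connected}}|w(F)|\Big).$$

We have $|w(F)|\le\eta^{|F|}$. Also $w(F)=0$ if $|F|=1$ or if an unshared edge of $F$ ends in a leaf. A contributing set of two edges therefore consists of two shared edges. There are at most $M$ such sets, each of weight $O(\epsilon^4)$. Every larger contributing set is counted in $\Psi_\eta$. Hence

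$$\prod_ez_e\le\exp\big(CN\epsilon^4M+N\Psi_\eta\big).$$

Lemma 8 with $a=R\exp(CN\epsilon^4)$ now yields

$$D(\mathsf P_\sigma\|\mathsf Q)\le\Big(\frac1\alpha-1\Big)R+6\big(R\exp(CN\epsilon^3)-1\big)+CN\epsilon^3.$$

Since $R\le T^{1-\alpha}\exp(\alpha(1+\alpha)I_{\mathcal E}+CN\epsilon^3)$ and $N\epsilon^3\le c$, the theorem follows. ∎

### 5.4 Proof of Theorem 1(b)

Condition on all cluster sizes being within $n^{2/3}$ of $n/r$, which holds w.h.p. With $\mathcal E$ the set of all pairs, $I_{\mathcal E}=(\kappa+o(1))\log n$ and $N\epsilon^3\to0$. Since $\zeta(\kappa,\tau)<1$, Theorem 2 gives $D(\mathsf P_\sigma\|\mathsf Q)=o(n)$ uniformly over such $\sigma$.

Let $\mathcal A$ be the event that the accuracy exceeds $1/r+\delta$. If the data are drawn from $\mathsf Q$ independently of $\sigma$, Hoeffding's inequality bounds its probability by $p=2\,r!\exp(-2\delta^2n)$. The data processing inequality gives

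$$\mathbb P(\mathcal A)\log(1/p)\le\mathbb E_\sigma D(\mathsf P_\sigma\|\mathsf Q)+\log2=o(n).$$

Hence $\mathbb P(\mathcal A)\to0$. ∎

### 5.5 Proof of Theorems 1(a) and 3

There are boundedly many choices of $V_3$, and they cover all pairs, so it suffices to treat one. Condition on a $\sigma$ for which every cluster occupies a fraction $1/r+o(1)$ of each $V_i$. The labels inside $V_1$, $V_2$ and $V_3$ are then independent.

**Step 1.** Condition (6) holds for the true template in the search version, and for the constant template in the fast version. Condition on labels in $V_1$ for which the conclusions of Lemma 10 hold. For each candidate $G$ and each pair $e$ in $V_2$ or $V_3$, write

$$\mathbb EU_e(G)=u(G)+\Delta(G)Y^*_e.$$

The graph in Lemma 10 has $\Delta(G)=\beta(\|\phi\|^2+o(1))$. Thus, for some $c\in(0,1/2)$,

$$\Delta_{\max}:=\max_G|\Delta(G)|\ge n^{-1/2+c}.$$

**Step 2.** Let $\theta=\mathrm{av}\,Y^*=1/r+o(1)$. Apply (5) with $x=Cn$ and take a union bound over the at most $r^n$ choices of $(G,Y)$. W.h.p., uniformly over these choices,

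$$\mathrm{av}\,U(G)=u(G)+\theta\Delta(G)+O(n^{-1/2}),\qquad S(G,Y)=\Delta(G)\rho(Y)+O(n^{-1/2}),\tag{8}$$

where $\rho(Y)=\frac{r^2}{r-1}\mathrm{av}[(Y^*_e-\theta)Y_e]$.

We have $\rho(Y)\le\rho(Y^*)=1+o(1)$. Also $\rho(Y)\ge-o(1)$, because both $Y$ and $Y^*-J/r$ are positive semidefinite, where $J$ is the all-ones matrix. In the search version, (8) gives $|S(\hat G,\hat Y)|\ge(1-o(1))\Delta_{\max}$. This forces $\rho(\hat Y)=1+o(1)$ and

$$|\Delta(\hat G)|=(1-o(1))\Delta_{\max},\qquad\hat\Delta=(1+o(1))\Delta(\hat G).\tag{9}$$

In the fast version, Lemma 10 and (5) give $\mathrm{av}\,U(\hat G,\bar h)=\beta(\|\bar h\|^2+o(1))$, so (9) holds as well.

**Step 3.** Condition also on the labels in $V_2$. Each weight in $V_3$ is now a fixed function of that pair's label sequence. By (8), (9) and Lemma 9, before clipping it has mean $Y_e^*-1/2+o(1)$ and centered $L^p$ norm at most $Cp\,n^{1/2-c}$. Clipping does not increase the variance. It changes the mean by at most $\mathbb E|W_e|^p/n^{(p-1)/2}=O(n^{1/2-cp})$, which is $o(1)$ for a large fixed $p$.

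We apply Theorem 2 of Lim et al. (2017), in the following form. Suppose $n'$ nodes lie in clusters of size at least $K$. Suppose the weights are independent, with one law inside clusters and one across, and are bounded by $b$ with variances at most $v$. If the in-cluster mean and the negated cross-cluster mean both exceed

$$C\,\frac{b\log n'+\sqrt{vn'\log n'}}K,$$

then $Y^*$ is the unique solution of (2) with probability at least $1-(n')^{-10}$. Raising the diagonal weights to $b$ preserves this conclusion, since $Y_{ii}\le1=Y^*_{ii}$.

Here $n'$ and $K$ are of order $n$, $b=\sqrt n$ and $v=O(n^{1-2c})$. The displayed quantity tends to zero, while the two means tend to $\pm1/2$. This completes the proof. ∎

## 6. Conclusion

We found the sharp threshold for clustering from shuffled Markov snapshots. Losing the order costs nothing at the threshold for $o(n)$ snapshots. Beyond $n$ snapshots it costs a factor of order $T/n$ in $\epsilon^2$, and beyond $n^{3/2}$ the threshold stops improving.

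We have not shown that the condition of Theorem 3 is necessary for efficient algorithms. Theorem 4 gives evidence only for low-degree tests, and only in a case with $\bar h=0$. The window $T=n^{1+o(1)}$ not covered by Theorem 5, a growing number of clusters, and non-reversible chains also remain open.

## Appendix A. Proof of Theorem 4

Take $\sigma_i\in\{\pm1\}$, $y_{ij}=\sigma_i\sigma_j$ and $N=\binom n2$. Let $\Lambda$ be the sum of $(\mathbb E\chi)^2$ over all multilinear monomials $\chi$ of degree at most $d$, including the constant. These monomials are orthonormal under $\mathsf Q$, so by Cauchy–Schwarz it suffices to show $\Lambda\le1+o(1)$.

Write $\partial F$ for the set of odd-degree vertices of an edge set $F$. Given $\sigma$ and the hidden path $H$, the likelihood ratio is

$$\prod_e\sum_{F_e\subset H}(\epsilon y_e)^{|F_e|}\prod_{t\in\partial F_e}L_e^{(t)}.$$

Take two independent copies, and use symmetry to fix the first path as $H_0$. Then

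$$\Lambda=\mathbb E_H\sum\epsilon^{\sum_e(|F_e|+|F'_e|)}\ \mathbb E\Big[\prod_ey_e^{|F_e|}\Big]\,\mathbb E\Big[\prod_ey_e^{|F'_e|}\Big].$$

The sum is over $F_e\subset H_0$ and $F'_e\subset H$ with $\partial F_e=\partial F'_e$ for all $e$ and $\sum_e|\partial F_e|\le d$. Both inner expectations are $0$ or $1$. We bound the second by $1$.

An edge at a leaf of $F_e\cup F'_e$ must belong to both sets. Call a one-edge component a *dimer*. A dimer is specified by a node pair and a shared edge, has weight $\epsilon^2$, and adds two to the degree.

Fix all components other than dimers, and suppose there are $k$ dimers. The first expectation is nonzero only if the node pairs of the dimers have a prescribed set $B$ of odd-degree nodes. The number of ordered lists of such pairs is at most

$$\mathbb E\Big[\Big(\sum_i\sigma_i\Big)^{2k}\prod_{i\in B}\sigma_i\Big]\le(2k-1)!!\,n^k\le k!\,(2n)^k.$$

So there are at most $(2nM)^k$ admissible sets of $k$ dimers.

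Every other component either consists of two shared edges and has weight $\epsilon^4$, or is one of the sets $F$ in the definition of $\Psi$. In the second case its total weight, over the ways of assigning its edges to $F_e$, $F'_e$ or both, is at most $(3\epsilon)^{|F|}$. The configurations without dimers thus have total weight at most $\Xi=\exp(N\epsilon^4M+N\Psi_{3\epsilon})$. Therefore

$$\Lambda\le\sum_{k=0}^d(2n\epsilon^2)^k\,\mathbb E[\Xi M^k].$$

Since $N\epsilon^3\to0$, Lemma 8 gives $\mathbb E\,\Xi^2=1+o(1)$ and $\mathbb E\,2^M\le C$. The latter implies $(\mathbb EM^{2k})^{1/2}\le(Ck)^k$. By Cauchy–Schwarz,

$$\Lambda\le(1+o(1))\sum_{k\ge0}(Cdn\epsilon^2)^k=1+o(1),$$

because $dn\epsilon^2=O(d\log n/n)\to0$. ∎

## Appendix B. Proof of Theorem 5

Color the node pairs red or blue by independent fair coins. For a family $\psi=(\psi_e)$ write $\|\psi\|_{\rm R}^2=\sum_{e\text{ red}}\|\psi_e\|^2$, and define $\|\psi\|_{\rm B}^2$ likewise. By Hoeffding's inequality and a union bound, w.h.p. both $\|h\|_{\rm R}^2$ and $\|h\|_{\rm B}^2$ are of order $n^2$, and for all $r^n$ templates $h'$,

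$$\|h'-h\|_{\rm B}^2=\|h'-h\|_{\rm R}^2+O(n^{3/2}).\tag{10}$$

Over Hamilton paths $G$ and templates $h'$, maximize

$$\frac{2}{\epsilon\sqrt{T-1}}\sum_{e\text{ red}}U_e(G,h'_e)-\|h'\|_{\rm R}^2.$$

Put $\theta=|G\cap H_0|/(T-1)$. Apply (4), and apply (5) with $x=C(T\log T+n)=o(n\log n)$. Since $\epsilon^2T=\Omega(\log n/n)$, w.h.p. the objective equals, uniformly over all candidates,

$$\theta^2\|h\|_{\rm R}^2-\|h'-\theta h\|_{\rm R}^2+o(n^2).$$

Comparison with $(H_0,h)$ shows that the maximizer has $\theta=1-o(1)$ and that its template satisfies $\|\hat h-h\|_{\rm R}^2=o(n^2)$. By (10), $\|\hat h-h\|_{\rm B}^2=o(n^2)$ too.

Given $\sigma$ and the colors, the blue labels are independent of $\hat h$. By (4), the score $\sum_{e\text{ blue}}\hat h_e(L_e^{(s)},L_e^{(t)})$ has mean $(1+o(1))\epsilon\|\hat h\|_{\rm B}^2$ if $|s-t|=1$, and mean $O(\epsilon^2n^2)$ otherwise. Link $s$ and $t$ when the score exceeds $\epsilon\|\hat h\|_{\rm B}^2/2$. By Hoeffding's inequality, the result differs from $H_0$ with probability at most $T^2\exp(-cn^2\epsilon^2)$. This tends to zero because $n^2\epsilon^2=\Omega((n/T)\log n)$ and $T=o(n)$. ∎
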